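# Closed-Form Rank-1 Lattices with Order-Optimal Minimum Distance for Every Size and Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-1 lattices are basic point sets of Quasi-Monte Carlo (QMC), and their minimum toroidal distance measures how evenly they are spaced. Lyu, Yuan and Tsang gave a closed-form lattice with $n$ points in dimension $d$ and proved that it maximizes this distance among rank-1 lattices when $n=2d+1$ is prime. We give a closed-form generating vector for every $n$ and $d$. Its minimum $l_p$ toroidal distance is at least $c\,d^{1/p}n^{-1/d}$ for all $1\le p\le\infty$, where $c>0$ is an absolute constant. No set of $n$ points exceeds $d^{1/p}n^{-1/d}$. The vector is computed in time polynomial in $d$ and $\log n$. For prime $n=2^{o(d)}$, a variant attains the $l_1$ and $l_2$ upper bounds of Lyu et al. up to a factor $1-o(1)$. For $l_1$, this range of $n$ is the largest possible.

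## 1 Introduction

Many tasks in learning and simulation require the average of a function over a high-dimensional cube. QMC methods estimate it from a carefully placed point set [5]. A rank-1 lattice is a convenient choice, because one integer vector determines all of its points. The difficulty lies in choosing this vector. Korobov's method [10] and the component-by-component method [12] both rely on a search whose cost is at least linear in the number of points $n$.

Lyu, Yuan and Tsang [11] avoid the search when $n$ is prime and $2d\mid n-1$. Their vector comes from a multiplicative subgroup and produces at most $(n-1)/(2d)$ distance values. They prove that the minimum $l_1$ distance of a non-degenerate lattice lies between $d(d+1)/(2n)$ and $(n+1)d/(4n)$, and that their lattice attains the upper bound when $n=2d+1$. In that case all distances are equal. Guo [6] shows that a subgroup of the torus with this property has at most $\max\{2d+1,\pi^2d/4\}$ points, so larger lattices need another mechanism.

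Other work treats the two ends of the parameter range. For fixed $d$, Dick et al. [4] prove that lattices with separation of order $n^{-1/d}$ exist. Sakai and Goda [14] construct such lattices explicitly for a special sequence of sizes, and by a search for prime sizes. Their constants depend on $d$. When $d$ is much larger than $\log n$, one can use the sets with small Fourier coefficients of Ajtai et al. [1] and Bourgain et al. [3]. For prime $n$, a standard averaging argument shows that minimum $l_1$ distance of order $dn^{-1/d}$ is possible. We know of no earlier explicit vector that attains this order uniformly in $n$ and $d$.

This paper constructs such a vector. The results are the following.

- For all $n$ and $d$, we give a closed-form lattice whose minimum distance is within an absolute constant of the best among **all** $n$-point sets, in every $l_p$ norm at once (Theorem 1). For prime $n\ge 2d+1$, the lattice can be made non-degenerate (Corollary 1).
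- We extend the optimality result of [11], up to a factor $1-o(1)$, from $n=2d+1$ to all odd primes $n=2^{o(d)}$ (Theorem 2). This range is sharp for $l_1$ (Proposition 1).
- We show that the subgroup lattice itself does not satisfy the guarantee of Theorem 1 (Proposition 2).

Here *closed form* means that the entries are given by formulas in $n$, $d$ and a list of consecutive primes below $d^5$. No candidate vector is tested. The constants are not optimized and are far too weak for numerical use, so the contribution is theoretical.

## 2 Background

We fix notation in Section 2.1 and state the distance criterion in Section 2.2. Logarithms are to base 2.

### 2.1 Rank-1 Lattices

Write $\langle t\rangle$ for the fractional part of $t$, and $|t|_T$ for the distance from $t$ to the nearest integer. A vector $\boldsymbol z\in\mathbb Z^d$ generates the point set
$$X(n,\boldsymbol z)=\{\langle k\boldsymbol z/n\rangle: 0\le k<n\}.$$
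We call it *non-degenerate* if $0,\pm z_1,\dots,\pm z_d$ are distinct modulo $n$.

The subgroup lattice of [11] has $\boldsymbol z=(1,\omega,\dots,\omega^{d-1})$, where $\omega$ has order $2d$ modulo the prime $n$. The count of distance values in [11, Theorem 1] should be read as an upper bound. For example, for $n=29$ and $\boldsymbol z=(1,12)$, the points $(1,12)/29$ and $(8,9)/29$ belong to different cosets but have the same Euclidean length.

### 2.2 Minimum Toroidal Distance

Let $\|\boldsymbol x\|_{T_p}$ be the $l_p$ norm of $(|x_1|_T,\dots,|x_d|_T)$. Let $\delta_p(X)$ be the least value of $\|\boldsymbol x-\boldsymbol x'\|_{T_p}$ over pairs of different points of $X$.

If $n$ is an odd prime and $n\nmid z_j$, the mean of $|kz_j/n|_T^p$ over $1\le k<n$ is
$$\mu_1=\frac{n+1}{4n}\quad(p=1),\qquad \mu_2=\frac{n+1}{12n}\quad(p=2).$$
This gives the upper bounds of [11, Theorem 2] for every rank-1 lattice with $n$ points:
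$$\delta_p\le (d\mu_p)^{1/p},\qquad p=1,2.\tag{1}$$

We work with a stronger property than separation of a single lattice. Call $\boldsymbol z$ **$(N,\Delta)$-separating** if
$$\|\theta\boldsymbol z\|_{T_1}\ge\Delta\quad\text{for every real }\theta\text{ with }|\theta|_T\ge 1/N.$$
Taking $\theta=k/n$ shows that $X(n,\boldsymbol z)$ then has $n$ points and $\delta_1\ge\Delta$ for every $2\le n\le N$, provided $\Delta>0$.

## 3 Residue-based Rank-1 Lattice

We first describe the generating vector and then state its properties. All proofs are in the appendices.

### 3.1 Building the Generating Vector

We split $\theta$ into a few large integer digits and reduce each digit modulo many primes. A nonzero digit is divisible by only a limited number of these primes, as in [1, 3]. Each residue is then spread over several coordinates at resolution $1/B$, where $B$ is comparable to $n^{1/d}$.

With a single digit, this scheme loses a factor $\log B$, because only an $O(1/\log B)$ fraction of the primes can be redundant. We therefore use on the order of $\log B$ digits with unequal redundancy, following the multilevel concatenation of Blokh and Zyablov [2]. To avoid searching for inner codes, we use Justesen's idea [9] that it suffices for most of them to be good. The main new step is a closed-form nested inner code that is good for most primes (Lemma 2).

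**The core vector.** Put $d_0=2^{700}$. Let $d\ge d_0$, and let $\beta\ge2^{20}$ be a power of two such that $B:=\beta^{30}\le d^3$. Define the following parameters.

- $s$ is the largest power of two with $32^s\le\beta$.
- $b$ is the least positive integer with $B^b\ge d^2$, and $\alpha=B^b$.
- $A=\lceil b/\beta\rceil$, $\ \ell=A+b-1$, $\ \rho=\lceil d/\beta\rceil$, and $J=\lfloor(d-2s\rho)/(s\ell)\rfloor$.
- $P_1<\dots<P_J$ are the first $J$ primes above $\alpha/2$.

For a prime $P$, set
$$\boldsymbol u(P)=\big(\underbrace{1,\dots,1}_{A},\ \lfloor P/B\rfloor,\dots,\lfloor P/B^{b-1}\rfloor\big)\in\mathbb Z^{\ell}.$$
For $1\le a<s$, let $g(a)$ be the largest power of two dividing $a$, and put
$$e_a=\lceil Jg(a)^2/s^2\rceil,\qquad q_a=(\alpha/2)^{J-e_a},\qquad N_a=q_1\cdots q_a,\qquad N_0=1,$$
$$F_a(\gamma)=\lfloor\langle\gamma\rangle q_a\rfloor\,N_{a-1}.$$
Set $F_0=F_s=0$. The core vector consists of three groups of entries.

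1. The *guard entries* are $\rho$ copies of $N_a$ and $\rho$ copies of $\beta N_a$, for $a=0,\dots,s-1$.
2. The *main entries* are
$$F_a\!\left(\frac{\alpha\,u_i(P_j)}{P_j}\right)-F_{a-1}\!\left(\frac{u_i(P_j)}{P_j}\right),\qquad 1\le j\le J,\quad 1\le a\le s,\quad 1\le i\le\ell.\tag{2}$$
3. Any remaining entries, up to length $d$, equal $1$.

**Lifting.** For very large $n$ we use a variant of the lifting construction of Sloane, Vaishampayan and Costa [15]. Given $\boldsymbol z^\circ\in\mathbb Z^D$ and positive integers $M,Q$, let $f_i\in[0,M)$ be the residue of $-z_i^\circ$ modulo $M$. Define $\boldsymbol z\in\mathbb Z^{D+1}$ by
$$z_1=1,\qquad z_2=QM,\qquad z_{i+1}=Q(z_i+f_i)\quad(2\le i\le D).\tag{3}$$

**The vector $\boldsymbol z(n,d)$.** There are three cases.

- **(i)** If $d\le d_0$, take the shift-map vector $(1,Q,\dots,Q^{d-1})$ of [17], with $Q=\lceil n^{1/d}\rceil$.
- **(ii)** If $d>d_0$ and $n^{1/d}\le d^2$, take the core vector, where $\beta$ is the least power of two with $\beta^{30}\ge2^{602}n^{1/d}$.
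- **(iii)** If $d>d_0$ and $n^{1/d}>d^2$, form the core vector in dimension $d-1$, where $\beta$ is the least power of two with $\beta^{30}\ge2^{602}d$. Lift it by (3), with $M=N_{s-1}$ and $Q=\lceil2n^{1/d}/d\rceil$.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all integers $d\ge1$ and $n\ge2$, the vector $\boldsymbol z=\boldsymbol z(n,d)$ is $(n,\,c\,dn^{-1/d})$-separating. It is computed deterministically in time polynomial in $d$ and $\log n$. For every $1\le p\le\infty$,*
$$c\,d^{1/p}n^{-1/d}\ \le\ \delta_p(X(n,\boldsymbol z))\ \le\ \sup_{Y\subset[0,1)^d,\ |Y|=n}\delta_p(Y)\ \le\ d^{1/p}n^{-1/d}.$$

### 3.2 Regularity of the Lattice

The vector $\boldsymbol z(n,d)$ may have repeated entries. In the setting of [11], one greedy pass removes them.

**Corollary 1.** *For every prime $n\ge2d+1$, one can compute in time polynomial in $d$ and $\log n$ the generating vector of a non-degenerate rank-1 lattice with $\delta_p\ge(c/10)\,d^{1/p}n^{-1/d}$ for all $1\le p\le\infty$.*

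For comparison, the lower bounds of [11, Theorem 2] have order $d^{1/p}\cdot d/n$ for $p=1,2$. Corollary 1 replaces the factor $d/n$ by the optimal factor $n^{-1/d}$.

When $n$ is subexponential in $d$, the constant-factor loss can also be removed. The resulting lattice can in addition be given a subgroup symmetry, which limits the number of distance values as in [11].

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $n$ be an odd prime and $0<\varepsilon\le1/2$. Let $H$ be a given subgroup of $(\mathbb Z/n\mathbb Z)^\times$ of order $2\nu$, where $\nu\mid d$ and*
$$d/\nu\ \ge\ \varepsilon^{-C}\log n.$$
*Then an explicit vector, computed in time polynomial in $d$ and $\log n$, generates a lattice with*
$$\delta_1\ge(1-\varepsilon)\frac{(n+1)d}{4n},\qquad \delta_2\ge(1-\varepsilon)\sqrt{\frac{(n+1)d}{12n}}.$$
*For each $p$, this lattice has at most $(n-1)/(2\nu)$ distinct pairwise toroidal distances.*

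Repeated entries are allowed in Theorem 2. The choice $H=\{\pm1\}$ is always available, so both bounds in (1) are asymptotically attained whenever $\log n=o(d)$. The sets of [3, Theorem 2] would give similar distance bounds for $d$ of order $\varepsilon^{-4}\log n\log\log n$. Theorem 2 has the optimal dependence on $n$, at the price of a larger power of $1/\varepsilon$.

**Proposition 1.** *If $1\le t\le d$ is an integer and $n\ge64^t$, then every set of $n$ points satisfies $(1-n^{-1/2})\,\delta_1\le d/4-t/8$.*

Thus, as $d\to\infty$, the $l_1$ bound in (1) can be asymptotically attained only if $\log n=o(d)$. Our last statement shows why a new generating vector was needed.

**Proposition 2.** *The subgroup lattice of [11] satisfies $\delta_1\le C_d\,n^{-1/\varphi(2d)}$, where $\varphi$ is Euler's function. If $n=a^d+1$ for an integer $a\ge2$, it also satisfies $\delta_1\le3n^{-1/d}$.*

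Unless $d$ is a power of two, $\varphi(2d)<d$, so the subgroup lattice misses the optimum by a power of $n$. For primes of the form $a^d+1$, it misses by a factor of order at least $d$.

## 4 Conclusion

We have given a closed-form rank-1 lattice whose minimum toroidal distance has optimal order, uniformly in the number of points, the dimension and the norm. For prime $n=2^{o(d)}$, a variant is asymptotically optimal among rank-1 lattices in $l_1$ and $l_2$. We do not bound the integration error. It remains open to obtain a practical constant, or a covering radius that is also optimal uniformly in $d$.

## References

[1] M. Ajtai, H. Iwaniec, J. Komlós, J. Pintz and E. Szemerédi. Construction of a thin set with small Fourier coefficients. *Bull. London Math. Soc.* 22, 1990.

[2] E. L. Blokh and V. V. Zyablov. Coding of generalized concatenated codes. *Problemy Peredachi Informatsii* 10, 1974.

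[3] J. Bourgain, S. Dilworth, K. Ford, S. Konyagin and D. Kutzarova. Explicit constructions of RIP matrices and related problems. *Duke Math. J.* 159, 2011.

[4] J. Dick, T. Goda, G. Larcher, F. Pillichshammer and K. Suzuki. On the quasi-uniformity properties of quasi-Monte Carlo point sets and sequences, Part I. Preprint, 2025.

[5] J. Dick, F. Y. Kuo and I. H. Sloan. High-dimensional integration: the quasi-Monte Carlo way. *Acta Numerica* 22, 2013.

[6] A. Guo. Sharp asymptotics for equilateral subgroups of the $\ell_1$ and $\ell_2$ tori. arXiv:2612.17907, 2026.

[7] S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.* 43, 2006.

[8] A. Jalan and D. Moshkovitz. Near-optimal Cayley expanders for abelian groups. *FSTTCS*, 2021.

[9] J. Justesen. A class of constructive asymptotically good algebraic codes. *IEEE Trans. Inform. Theory* 18, 1972.

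[10] N. M. Korobov. Properties and calculation of optimal coefficients. *Dokl. Akad. Nauk SSSR* 132, 1960.

[11] Y. Lyu, Y. Yuan and I. W. Tsang. Subgroup-based rank-1 lattice quasi-Monte Carlo. *NeurIPS*, 2020. arXiv:2011.06446.

[12] D. Nuyens and R. Cools. Fast algorithms for component-by-component construction of rank-1 lattice rules in shift-invariant reproducing kernel Hilbert spaces. *Math. Comp.* 75, 2006.

[13] E. Rozenman and S. Vadhan. Derandomized squaring of graphs. *RANDOM*, 2005.

[14] N. Sakai and T. Goda. Space-filling lattice designs for computer experiments. arXiv:2602.15390, 2026.

[15] N. J. A. Sloane, V. A. Vaishampayan and S. I. R. Costa. A note on projecting the cubic lattice. *Discrete Comput. Geom.* 46, 2011.

[16] A. Ta-Shma. Explicit, almost optimal, epsilon-balanced codes. *STOC*, 2017.

[17] V. A. Vaishampayan and S. I. R. Costa. Curves on a sphere, shift-map dynamics, and error control for continuous alphabet sources. *IEEE Trans. Inform. Theory* 49, 2003.

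---

**Organization.** Appendix A proves Theorem 1, Appendix B proves Corollary 1, and Appendix C proves Theorem 2. The two propositions are proved in Appendix D.

## A Proof of Theorem 1

### A.1 Parameter estimates

Sections A.1–A.3 use the parameters of the core vector. The definitions give
$$s\ge4,\qquad 150s\le\log B<300s,\qquad d^2\le\alpha\le d^5,\qquad sb\le\tfrac1{30}\log d.$$
The classical bound $\pi(2x)-\pi(x)\ge x/(3\ln 2x)$, valid for integers $x>1$, gives more than $d$ primes in $(\alpha/2,\alpha)$. Hence every $P_j$ lies in this interval.

Put $m=sbJ$. Since $b\le\ell\le b(1+1/\beta)$, we have
$$s\ell J\ge d-2sd/\beta-4sb,\qquad m\ge s\ell J-d/\beta.$$
Therefore $0\le d-m\le3sd/\beta+\log d$. Using $\beta\ge32^s$ and $d\ge d_0$, we obtain
$$m\ge\frac d2,\qquad (d-m)\log B\le\frac{900s^2}{32^s}\,d+3\log^2d\le d,\qquad \frac{J}{s^2}\ge\frac{d}{\log^3d}\ge2\sqrt d.\tag{4}$$

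### A.2 Most primes are good

For a prime $P\in(\alpha/2,\alpha)$ and an integer $r$, put
$$w_P(r)=\|r\boldsymbol u(P)/P\|_{T_1}.$$
This depends only on $r$ modulo $P$. For a vector $\boldsymbol r$, put $w_P(\boldsymbol r)=\sum_iw_P(r_i)$. We will use the identity
$$\frac{r\lfloor P/B^i\rfloor}{P}=\frac r{B^i}-\frac rP\,\langle P/B^i\rangle.\tag{5}$$

**Lemma 1.** *For an integer $h\ge1$ and a real $R\ge1$, at most $(14R)^{hb}$ vectors $\boldsymbol r\in(\mathbb Z/P\mathbb Z)^h$ satisfy $w_P(\boldsymbol r)\le Rhb/B$.*

*Proof.* Let $0<|r|<P/2$. We claim that some coordinate of $r\boldsymbol u(P)/P$ is at distance at least $1/(2B)$ from $\mathbb Z$. If $|r|/P\ge1/(2B)$, the first coordinate works. Otherwise $0<|r|<B^{b-1}/2$, so there is a least $i\in[1,b-1]$ with $B^i\nmid r$. Then $|r/B^i|_T\ge1/B$, and (5) proves the claim.

Keep only one of the leading ones of $\boldsymbol u(P)$. Each $\boldsymbol r$ now gives a point of the torus of dimension $hb$, which we represent in $[-1/2,1/2)^{hb}$. By the claim, the open cubes of side $1/(2B)$ centered at these points are disjoint. If $w_P(\boldsymbol r)\le Rhb/B$, the cube of $\boldsymbol r$ lies in the $l_1$ ball of radius $(R+\frac14)hb/B$.

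An $l_1$ ball of radius $t$ in $\mathbb R^k$ has volume $(2t)^k/k!\le(2et/k)^k$. Comparing volumes bounds the number of vectors by $(4e(R+\frac14))^{hb}\le(14R)^{hb}$. ∎

Call $P$ **bad** if there are a power of two $h\in[2,s]$ and a nonzero $\boldsymbol r\in(\mathbb Z/P\mathbb Z)^h$ such that
$$\sum_{i=1}^h\alpha^{i-1}r_i\equiv0\pmod P\qquad\text{and}\qquad w_P(\boldsymbol r)\le\Big(\frac sh\Big)^2\frac{sb}{B}.\tag{6}$$
Otherwise call $P$ **good**.

**Lemma 2.** *At most $\sqrt d$ primes in $(\alpha/2,\alpha)$ are bad.*

*Proof.* We first group the primes so that their weights are comparable. For $1\le i<b$, put
$$\gamma_i(P)=(\alpha/P)\langle P/B^i\rangle\in[0,2).$$
Call $(\lfloor\beta\gamma_i(P)\rfloor)_{1\le i<b}$ the *type* of $P$. There are at most $(2\beta)^b$ types.

Fix a type, and let $P'$ be the largest prime of that type in $(\alpha/2,\alpha)$. Let $P$ have the same type, and let $r$ be an integer with $|r|<P/2$. The first $A$ coordinates contribute $A|r|/P$ to $w_P(r)$, and no more than that to $w_{P'}(r)$. By (5), each remaining coordinate changes by at most $|r|/(\beta\alpha)$ when $P$ is replaced by $P'$. Hence
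$$w_{P'}(r)\le w_P(r)+\frac{b|r|}{\beta\alpha}\le w_P(r)+\frac{A|r|}{P}\le2w_P(r).\tag{7}$$

Now also fix $h=s/2^l$. Represent each witness to (6) by integers with $|r_i|<P/2$. As $P$ ranges over the type, distinct integer vectors obtained in this way remain distinct modulo $P'$. By (7), all of them satisfy $w_{P'}(\boldsymbol r)\le2\cdot8^l\,hb/B$. Lemma 1 bounds their number by
$$(28\cdot8^l)^{sb/2^l}\le28^{sb}.$$

For each such vector, the integer $\sum_i\alpha^{i-1}r_i$ is nonzero, because its first nonzero coefficient is not divisible by $\alpha$. Its absolute value is at most $\alpha^h$. It therefore has at most $2h$ prime factors above $\alpha/2\ge\sqrt\alpha$.

Summing over types and over $h$, the number of bad primes is at most
$$4s\,(2\beta)^b\,28^{sb}\le(8s\cdot28^s\cdot\beta)^b\le\beta^{3b}=\alpha^{1/10}\le\sqrt d.\qquad∎$$

### A.3 Separation of the core vector

**Lemma 3.** *The core vector is $(N_{s-1},\,d/(32B))$-separating, and $N_{s-1}\ge(2^{-602}B)^d$.*

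*Proof.* **Size.** For each power of two $g<s$, exactly $s/(2g)$ indices $a\in[1,s-1]$ have $g(a)=g$. Thus $\sum_ag(a)^2<s^2/2$, and so $\sum_ae_a\le J/2+s\le J$. By (4) and $\log B<300s$,
$$\log N_{s-1}\ge(s-2)J(b\log B-1)\ge m\log B-601m\ge d\log B-602d.$$

**Digits.** Let $|\theta|_T\ge1/N_{s-1}$. For $0\le a<s$, let $y_a\in[-1/2,1/2)$ represent $N_a\theta$ modulo 1. Define integers
$$k_a=q_ay_{a-1}-y_a\quad(1\le a<s),\qquad k_0=k_s=0.$$
If all $k_a$ vanished, then $y_{s-1}=N_{s-1}y_0$, which would give $|\theta|_T\le1/(2N_{s-1})$. So some $k_a$ is nonzero.

**Weight of the residues.** We show that
$$W:=\sum_{j=1}^J\sum_{a=1}^sw_{P_j}(\alpha k_a-k_{a-1})\ \ge\ \frac d{16B}.\tag{8}$$
Among the indices with $k_a\ne0$, choose $a$ with $g(a)$ maximal. Put $h=2g(a)\le s$ and $a_0=a-h/2$. Both $a_0$ and $a_0+h$ are multiples of $h$ in $[0,s]$, so $k_{a_0}=k_{a_0+h}=0$. For $1\le i\le h$, set $r_i=\alpha k_{a_0+i}-k_{a_0+i-1}$. Telescoping gives
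$$\sum_{i=1}^{h}\alpha^{i-1}r_i=0,\qquad \sum_{i=1}^{h/2}\alpha^{i-1}r_i=\alpha^{h/2}k_a.$$
If $P_j\nmid k_a$, the second identity shows that $\boldsymbol r\not\equiv0\pmod{P_j}$. If $P_j$ is also good, the first identity then forces $w_{P_j}(\boldsymbol r)>(s/h)^2sb/B$.

Since $0<|k_a|\le q_a=(\alpha/2)^{J-e_a}$, at least $e_a$ of the primes $P_j$ do not divide $k_a$. By (4), $e_a\ge2\sqrt d$, so Lemma 2 shows that at least $e_a/2\ge Jh^2/(8s^2)$ of these are good. Therefore
$$W\ge\frac{Jh^2}{8s^2}\cdot\frac{s^2}{h^2}\cdot\frac{sb}B=\frac m{8B}\ge\frac d{16B}.$$

**Rounding errors.** Suppose some $|y_a|\ge1/(2\beta)$. Then the copies of $N_a$ alone contribute at least $\rho/(2\beta)\ge d/B$ to $\|\theta\boldsymbol z\|_{T_1}$, and we are done.

Otherwise put $Y=\sum_a|y_a|$. The copies of the entries $\beta N_a$ contribute $\rho\beta Y\ge dY$. For $1\le a<s$ we have, modulo 1,
$$\theta F_a(\gamma)\equiv\lfloor\langle\gamma\rangle q_a\rfloor\,y_{a-1}\equiv\gamma k_a+\langle\gamma\rangle y_a-\big\langle\langle\gamma\rangle q_a\big\rangle y_{a-1}.$$
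Hence $|\theta F_a(\gamma)-\gamma k_a|_T\le Y$, and this also holds for $a=0$ and $a=s$. So $\theta$ times the entry (2) is within $2Y$, modulo 1, of $u_i(P_j)(\alpha k_a-k_{a-1})/P_j$. The main entries therefore contribute at least $W-2dY$. By (8),
$$\|\theta\boldsymbol z\|_{T_1}\ge dY+\max\{0,\,W-2dY\}\ge\frac W2\ge\frac d{32B}.\qquad∎$$

### A.4 Lifting

**Lemma 4.** *Let $\boldsymbol z^\circ\in\mathbb Z^D$ be $(M,\lambda)$-separating, where $z_1^\circ=1$, $M\ge2$ is an integer and $0<\lambda\le1$. If $Q\ge D$, then the vector (3) is $(MQ^{D+1},\,\lambda/(2Q))$-separating.*

*Proof.* Define an invertible linear map on $\mathbb R^D$ by
$$G\boldsymbol v=\big(v_1/M,\ v_2-f_2v_1/M,\ \dots,\ v_D-f_Dv_1/M\big).$$
It satisfies $\|G\boldsymbol v\|_1\le D\|\boldsymbol v\|_1$.

Every nonzero $\boldsymbol v\in\mathbb Z^D$ has $\|G\boldsymbol v\|_1\ge\lambda$. Indeed, $G\boldsymbol v\equiv(v_1/M)\boldsymbol z^\circ$ modulo $\mathbb Z^D$. If $M\nmid v_1$, the separating property applies. If $M\mid v_1$, then $G\boldsymbol v$ is a nonzero integer vector.

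Let $|\theta|_T\ge1/(MQ^{D+1})$, and let $\boldsymbol x\in[-1/2,1/2)^{D+1}$ represent $\theta\boldsymbol z$. By (3), the numbers
$$v_1=QMx_1-x_2,\qquad v_i=Q(x_i+f_ix_1)-x_{i+1}\quad(2\le i\le D)$$
are integers.

If $\boldsymbol v=0$, then $\boldsymbol x=x_1\boldsymbol z$. Since $z_{D+1}\ge MQ^D$, this gives $|x_{D+1}|\ge1/Q$.

If $\boldsymbol v\ne0$, then the identity
$$G\boldsymbol v=Q\,(x_1,\dots,x_D)-G(x_2,\dots,x_{D+1})$$
gives $\lambda\le(Q+D)\|\boldsymbol x\|_1\le2Q\|\boldsymbol x\|_1$. ∎

### A.5 Completion of the proof

**Case (i).** Let $|\theta|_T\ge1/n$, and let $\boldsymbol x\in[-1/2,1/2)^d$ represent $\theta\boldsymbol z$. Suppose all $|x_i|<1/(2Q)$. Then each integer $Qx_i-x_{i+1}$ vanishes, so $|x_d|=Q^{d-1}|x_1|\ge1/Q$, a contradiction. Thus
$$\|\theta\boldsymbol z\|_{T_1}\ge\frac1{2Q}\ge\frac{dn^{-1/d}}{4d_0}.$$

**Case (ii).** Here $2^{602}n^{1/d}\le B\le2^{632}n^{1/d}\le d^3$, so the parameters are admissible. Lemma 3 gives $N_{s-1}\ge n$ and separation at least $2^{-637}dn^{-1/d}$.

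**Case (iii).** Put $D=d-1$. Here $2^{602}d\le B\le2^{632}d\le D^3$. By Lemma 3, the core vector is $(M,\lambda)$-separating with $M\ge d^{d-1}$ and $\lambda=D/(32B)\in[2^{-638},1]$. Its first entry is $N_0=1$. Moreover,
$$D\le Q\le3n^{1/d}/d,\qquad MQ^d\ge2^dn/d\ge n.$$
Lemma 4 gives separation at least $2^{-641}dn^{-1/d}$.

The separating property therefore holds with $c=1/(4d_0)$. Hölder's inequality gives $\|\boldsymbol x\|_{T_p}\ge d^{1/p-1}\|\boldsymbol x\|_{T_1}$, which proves the lower bound for every $p$.

For the upper bound, take any $n$ points. The open cubes of side $\delta_\infty$ centered at them are disjoint in the torus, so $n\delta_\infty^d\le1$. Hence $\delta_p\le d^{1/p}\delta_\infty\le d^{1/p}n^{-1/d}$.

Finally, the primes can be listed by sieving up to $d^5$. The rest of the construction uses polynomially many operations on integers with $O(d\log d+\log n)$ bits. ∎

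## B Proof of Corollary 1

Let $\boldsymbol z=\boldsymbol z(n,d)$, and work modulo $n$. Set $z_1'=z_1=1$. For $j\ge2$, we will choose $z_j'=z_j+\sigma+\tau$, where each of $\sigma,\tau$ is $0$ or $\pm z_i'$ for some $i<j$. Each occurrence of $\pm z_i'$ counts as one *use* of $i$.

Suppose that $S=\{0,\pm z_1',\dots,\pm z_{j-1}'\}$ has $2j-1$ elements, where $j\le d$. Let $S'$ consist of $0$ and those $\pm z_i'$ whose index has been used fewer than 8 times. At most $(j-1)/4$ indices are excluded, so $|S'|\ge1+3(j-1)/2$. The Cauchy–Davenport theorem gives
$$|S'+S'|\ge\min\{n,\,2|S'|-1\}\ge\min\{n,\,3j-2\}>|S|.$$
We can therefore choose $\sigma,\tau\in S'$ with $z_j'\notin S$.

The resulting lattice is non-degenerate, and every index is used at most 9 times. The triangle inequality gives $\|k\boldsymbol z/n\|_{T_1}\le10\,\|k\boldsymbol z'/n\|_{T_1}$ for every $k$. Theorem 1 and Hölder's inequality give the distance bound. Each step examines $O(d^2)$ pairs, so the running time is polynomial. ∎

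## C Proof of Theorem 2

We amplify Theorem 1 by summing along expander walks. This method goes back to Rozenman and Wigderson; see [16], and [8] for abelian groups. The matrix decomposition below is that of [13]. Write $\mathrm e(t)=e^{2\pi it}$, and let $\eta$ be a sufficiently small absolute constant times $\varepsilon$.

**A constant gap.** Put $q=2\lceil\sqrt{\log n}\rceil$ and $D=q^2\le16\log n$. The Margulis–Gabber–Galil graph on $(\mathbb Z/q\mathbb Z)^2$ is explicit and 8-regular. Its normalized adjacency matrix $K$ has norm at most $5\sqrt2/8<0.9$ on the vectors orthogonal to the constants [7, Theorem 8.2].

Label half of the vertices by the entries $z_i$ of $\boldsymbol z(n,D/2)$, and label the others by $0$. Fix $k\not\equiv0\pmod n$. Since $D/2\ge\log n$, Theorem 1 shows that the mean of $|kz_i/n|_T$ is at least $c/2$.

Let $\xi$ be the mean of $\mathrm e(kz_i/n)$. From $\cos2\pi t\le1-8|t|_T^2$ and the Cauchy–Schwarz inequality, $\operatorname{Re}\xi\le1-2c^2$. The corresponding mean over all labels is $(1+\xi)/2$, and
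$$\Big|\frac{1+\xi}2\Big|^2\le\frac{1+\operatorname{Re}\xi}{2}\le1-c^2.$$

**Amplification.** Let $\Pi$ be the diagonal matrix with entries $\mathrm e(k\cdot\text{label}/n)$, and let $E$ be the orthogonal projection onto the constants. We can write $K=0.1E+0.9K'$ with $\|K'\|\le1$. Hence
$$\|K\Pi K\|\le0.01\,\|E\Pi E\|+0.99\le1-c^2/200.$$
Put $t=\lceil200c^{-2}\ln(1/\eta)\rceil$. For each walk with $2t$ steps, record the sum of the labels of its vertices modulo $n$. This gives a list $Z$, independent of $k$, of length $D\cdot64^t\le\eta^{-O(1)}\log n$. For every $k\not\equiv0$,
$$\Big|\frac1{|Z|}\sum_{\zeta\in Z}\mathrm e(k\zeta/n)\Big|=\frac1D\big|\boldsymbol 1^\top(\Pi K)^{2t}\Pi\boldsymbol 1\big|\le\|K\Pi K\|^t\le\eta.\tag{9}$$

**Distances.** For $p=1,2$, the function $|x|_T^p$ has an absolutely convergent Fourier series. Average this series over the points $k\zeta/n$ with $\zeta\in Z$. The frequencies divisible by $n$ contribute
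$$\frac1n\sum_{r=0}^{n-1}|r/n|_T^p=(1-1/n)\mu_p.$$
By (9) and the primality of $n$, the other frequencies contribute $O(\eta)$.

Fourier inversion and (9) also show that the fraction of zeros in $Z$ is $1/n+O(\eta)$. Delete these zeros. The mean of $|k\zeta/n|_T^p$ over the remaining list is then $\mu_p+O(\eta)$, uniformly in $k\not\equiv0$.

Repeat this list cyclically until it has length $d/\nu$, and call the result $\boldsymbol z^\circ$. If $C$ is large enough, the incomplete last copy occupies at most an $\eta$ fraction of the entries. Choose representatives $\omega_1,\dots,\omega_\nu$ of $H/\{\pm1\}$, and set
$$\boldsymbol z=(\omega_1\boldsymbol z^\circ,\dots,\omega_\nu\boldsymbol z^\circ).$$
Then $\|k\boldsymbol z/n\|_{T_p}^p\ge d(\mu_p-O(\eta))$ for all $k\not\equiv0$. Since $\mu_p\ge1/12$, both distance bounds follow.

As in [11], multiplication by an element of $H$ permutes the entries of $\boldsymbol z$ up to sign. So $\|k\boldsymbol z/n\|_{T_p}$ depends only on the coset $kH$, and there are $(n-1)/(2\nu)$ cosets. ∎

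## D Proofs of Propositions 1 and 2

**Proposition 1.** Divide the first $t$ coordinates into $8^t\le\sqrt n$ boxes of side $1/8$. One box contains $M\ge\sqrt n$ of the points. Average the $l_1$ toroidal distance over all $M^2$ ordered pairs of these points.

Each of the first $t$ coordinates contributes at most $1/8$. Each other coordinate contributes at most $1/4$, because $|x|_T$ has mean $1/4$ and all its other Fourier coefficients are nonpositive. The average is therefore at most $d/4-t/8$. It is also at least $(1-1/M)\delta_1$. ∎

**Proposition 2.** Put $f=\varphi(2d)\le d$. The element $\omega$ is a root of the cyclotomic polynomial $\Phi_{2d}$ modulo $n$. Hence, modulo 1, every coordinate of a lattice point is an integer combination of its first $f$ coordinates, with coefficients depending only on $d$.

Apply the volume argument of Section A.5 to the projection on these $f$ coordinates. It gives a nonzero lattice point whose first $f$ coordinates are within $n^{-1/f}$ of integers. Thus $\delta_1\le C_dn^{-1/f}$.

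If $n=a^d+1$, then $a$ has order $2d$. Up to signs and order, the generating vector is therefore $(1,a,\dots,a^{d-1})$. The point with $k=1$ gives
$$\delta_1\le\frac{a^d-1}{(a-1)n}\le\frac1{a-1}\le\frac3{a+1}\le3n^{-1/d}.\qquad∎$$
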